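# Observability and Accuracy Limits of Nonlinear State Estimation with High-Order Statistical Motion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the state of a real-analytic system can be estimated when its input is drawn from a statistical motion model. The model is a linear Gaussian process whose power spectral density decays like $Q/\omega^{2N}$ with $Q\succ0$, and the output is measured in white noise of amplitude $\epsilon\to0$. An algebraic algorithm, with at most one step per input, assigns to each nonconstant analytic function of the state either weight zero or a pair of integers $(\kappa,k)$ with $\kappa$ odd. In the second case, and for large $N$, the optimal error is $\epsilon^{\kappa(2N)^{-k}(1+O(1/N))}$. The Bayes filter attains this error locally, away from a thin set, and no estimator, causal or not, improves on it along motions that avoid that set. For every $N\ge1$, and in the same sense, the error tends to zero exactly for the functions of nonzero weight. Observability therefore depends on the model only through $Q$. The usual noise-free rank condition on the augmented system is neither necessary nor sufficient for it.

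## I. Introduction

Many robotic estimators describe an unknown motion by a chain of integrators driven by white noise. Examples include monocular SLAM [2] and continuous-time trajectory estimation [3]. Xu, He, Cai and Zhang [1] proposed such models, of arbitrary order, as a generic way to estimate accelerations and extrinsic parameters together with the pose. For two inertial systems they argued that observability does not depend on the chosen model. They also reported filtering performance close to that of a non-causal filter.

Their observability analysis follows the standard practice of deleting the noises and applying the rank condition of [4] to the augmented system. An integrator chain without noise generates only polynomials, whereas with noise it can approximate every continuous motion. The rank condition thus concerns a different problem from the one the filter solves. It does not settle which quantities the statistical model makes observable, whether the choice of model matters, or what a high order gains and costs.

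This paper answers these questions for real-analytic systems whose input is a sample of the model. We attach to each quantity a *weight*, which is zero or a monomial $\kappa\nu^k$ with $\kappa$ odd. For a model of large order $N$, a nonzero weight evaluated at $\nu=1/(2N)$ is the exponent of the optimal error, up to a relative correction $O(1/N)$ (Theorem 1). There are three cases.

- Quantities that are locally functions of finitely many output derivatives have weight 1. Their exponent tends to 1 as $N$ grows.
- Quantities with $k\ge1$ are revealed only by the roughness of the motion, in $k$ successive rounds. Their exponent decays like $\kappa(2N)^{-k}$. Every odd $\kappa$ and every $k\ge1$ occur.
- Quantities of weight zero are not recovered under a model of any order (Theorem 2).

The same weight governs filtering and smoothing. As with the rank condition, the positive statements are local and hold outside a thin set. The negative statements concern motions that avoid a thin set, and this restriction cannot be removed.

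Section II reviews related work and Section III defines the problem. Section IV gives the algorithm and the theorems. Section V presents case studies and Section VI concludes. The longer proofs are in the Appendix.

## II. Related Work

Deterministic observability is characterized by Hermann and Krener [4] for known inputs and by Martinelli [5], [6] for unknown inputs. These theories place no probability law on the input. Recovery from output derivatives under unknown inputs corresponds to weight 1 below.

The small-noise limit of the linear filter goes back to Kwakernaak and Sivan [7]. Van Handel [8] characterized perfect stationary filtering abstractly, with explicit conditions for finite-state and linear models. His limit involves an infinite horizon, while ours is fixed.

The closest works use the information carried by quadratic variation. Picard [9] exploited it in filtering with small noise. The resulting rate for a diffusion parameter, $\epsilon^{1/2}$ in our notation, is familiar from Gloter and Jacod [10]. Crisan, Kouritzin and Xiong [11] showed that the posterior lives on a level set of the observed quadratic variation. Joannides and LeGland [12] and Elworthy, Le Jan and Li [13] treated observations whose quadratic variation gives no further information. These works do not give rates for general systems with noise-free states and with noise many integrations away from the sensors. In such systems, differentiation, elimination between channels and roughness interact, and the elimination produces the factor $\kappa$.

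Several tools are borrowed. The orthogonalization is a version of the interactor construction [14], written with one-forms as in [15]. The upper bound uses higher-order quadratic variations [16] and a ball–box argument [17]. The lower bound combines a Bayesian Cramér–Rao argument [18] with adapted rotations of Brownian motion [19].

## III. Statistical Motion Model

### A. Motion and measurement model

The kinematic model is
$$\dot x=f(x,u),\qquad y=h(x,u),\tag{1}$$
where $u\in\mathbb R^m$ and $x$ lies on a connected $n$-dimensional analytic submanifold $\mathcal M$ of a Euclidean space, such as $SO(3)\times\mathbb R^{15}$. The maps $f,h$ are real-analytic, and solutions exist for all positive times under continuous inputs. Constant parameters are part of $x$. The input obeys
$$\mathrm d\gamma=A_\gamma\gamma\,\mathrm dt+B_\gamma\,\mathrm dW_\gamma,\qquad u=C_\gamma\gamma .\tag{2}$$
The model has *order* $N$ and *intensity* $Q$ if $C_\gamma A_\gamma^jB_\gamma=0$ for $j<N-1$ and
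$$Q=(C_\gamma A_\gamma^{N-1}B_\gamma)(C_\gamma A_\gamma^{N-1}B_\gamma)^T\succ0 .$$
For the integrator of [1], $N$ is the index of the first nonzero noise intensity. Chains of unequal order are covered by moving the surplus integrators into $x$.

The measurement is
$$\mathrm dY=y\,\mathrm dt+\epsilon\,\mathrm dV,\qquad 0\le t\le T.\tag{3}$$
The standard Brownian motions $W_\gamma,V$ and the initial state are independent. We write $z=(x,u,\dots,u^{(N-1)})$ and assume that $z_0$ has a density.

### B. Estimation accuracy

A set is *thin* if it is the zero set of an analytic function that is not identically zero. Such a set is closed and null, so it is also thin in the sense of [1]. An estimator is a measurable function of $Y$ and of independent randomness. Let $z'$ be a path drawn from the posterior, independently of $z$ given $Y$.

**Definition 1.** Let $\phi$ be a function of $z$ and let $\Sigma$ be thin. An accuracy $r_\epsilon$ is *attained off $\Sigma$* if every point outside $\Sigma$ has a neighborhood $U$ such that, for all $T>0$ and $t\in[0,T]$,
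$$\mathbb P\big(z_t\in U,\ z_t'\in U,\ |\phi(z_t')-\phi(z_t)|>r_\epsilon\big)\to0\quad\text{as }\epsilon\to0 .$$
It is *excluded off $\Sigma$* if, for all such $T,t$ and all estimators $\hat\phi_\epsilon$,
$$\mathbb P\big(z\text{ avoids }\Sigma\text{ on }[0,T],\ |\hat\phi_\epsilon-\phi(z_t)|\le r_\epsilon\big)\to0 .$$

The case $t=T$ is filtering and $t<T$ is smoothing. The neighborhood $U$ removes discrete ambiguities. No accuracy is both attained and excluded: $\mathbb P(z_0,z_0'\in U)\ge\mathbb P(z_0\in U)^2$, while the probability of meeting a thin set tends to zero with $T$.

### C. Reduction to an integrator

In the proofs we make $Q=I$ by a linear change of $u$. Put $W_t=u^{(N-1)}(t)-u^{(N-1)}(0)$. This is a Brownian motion plus an adapted $C^1$ process. By Girsanov's theorem [20, Ch. 7], the law of $(z_0,W)$ is absolutely continuous with respect to a *reference law*, under which $z_0$ has a smooth positive density and $W$ is an independent Brownian motion.

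For fixed $W$, the map $z_0\mapsto z_t$ is a diffeomorphism onto an open set. The same statement therefore holds for $(z_t,W)$. Hence events in $(z,V)$ and the estimator's randomness whose reference probabilities tend to zero also have vanishing probability under (2).

## IV. Observability Analysis

### A. One-forms and their symbols

Let $\mathcal J_L$ be the space with coordinates $(x,u_0,\dots,u_L)$, where $u_r$ stands for $u^{(r)}$. Sets and functions on $\mathcal J_L$ are identified with their pullbacks to larger $L$. Let $K$ be the field of quotients of analytic functions on these spaces, and let $\mathcal E=\operatorname{span}\,dK$. All spans are over $K$. The italic $d$ is the exterior derivative.

Write $\partial_r=\partial/\partial u_r$, which has $m$ components, and
$$D=f\cdot\partial_x+\textstyle\sum_r u_{r+1}\cdot\partial_r .$$
Vector fields act on forms by the Lie derivative. Let $\mathcal E_b=\operatorname{span}\{dx,du_0,\dots,du_b\}$ and $\mathcal E_{-1}=\operatorname{span}\{dx\}$. A form $\alpha\in\mathcal E_b\setminus\mathcal E_{b-1}$ with $b\ge0$ has *order* $b$ and *symbol* $\alpha(\partial_b)\in K^{1\times m}$. The operator $D$ raises the order by one and preserves the symbol. Orthogonality of symbols refers to $Q$.

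### B. The weighted observability algorithm

Weights are monomials $\kappa\nu^k$, ordered as they are for small $\nu>0$. The algorithm keeps a list of weighted forms. Whenever a form is listed, all its derivatives under $D$ are listed with the same weight. Initially the components of $dh$ are listed with weight 1, and $l_0=0$.

Before step $i$ there are forms $\theta_1,\dots,\theta_{i-1}$ of orders $l_1\le\dots\le l_{i-1}$, with mutually orthogonal symbols $\sigma_1,\dots,\sigma_{i-1}$. Call a form *old* if it lies in
$$\mathcal E_{l_{i-1}-1}+\operatorname{span}\{D^r\theta_j:\ j<i,\ r\ge0\}.$$
If all listed forms are old, stop. Otherwise proceed as follows.

1) *Selection.* Let $\alpha_i$ be a heaviest listed form that is not old, and let $a_i$ be its weight.

2) *Orthogonalization.* Start with $b$ equal to the order of $\alpha_i$. Add multiples of the forms $D^{b-l_j}\theta_j$ to make the coefficient of $du_b$ orthogonal to $\sigma_1,\dots,\sigma_{i-1}$. If it becomes zero, repeat with $b-1$. Since $\alpha_i$ is not old, this ends at an order $l_i\ge l_{i-1}$ with
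$$\theta_i=\alpha_i+\sum_{j<i}\sum_r\beta_{ijr}D^r\theta_j,\qquad G_i=\sigma_iQ\sigma_i^T\ne0,\tag{4}$$
where $\sigma_i$ is the symbol of $\theta_i$. The *excess* of the index $(i,j,r)$ is $r+l_j-l_i$. Only nonnegative excesses occur in (4).

3) *Update.* Write (4) as $\theta=\alpha+\Lambda\theta$, where $\Lambda$ is a strictly lower triangular matrix of polynomials in $D$. Put
$$\Xi=(I-\Lambda)^{-1},\qquad \Pi=\Xi\,d\Lambda=(d\Xi)\,\Xi^{-1},\qquad \Pi_{ij}=\sum_r\pi_{ijr}D^r .\tag{5}$$
Here $d$ acts on coefficients, and products are compositions, expanded by the Leibniz rule. List $dG_i$ with weight $a_i\nu$. List each coefficient $\pi_{ijr}$ of excess $e\ge0$ that arises in this expansion, even if it vanishes, with weight
$$(2e+1)\,a_i\nu .$$

The symbols are orthogonal, so the algorithm stops after $m'\le m$ steps. Let $l=l_{m'}$. Let $\Omega^w$ be the span of the listed forms of weight at least $w$, and put $\Omega^0=\mathcal E$.

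**Definition 2.** The *weight* $w(\phi)$ of a nonconstant analytic function $\phi$ on some $\mathcal J_L$ is the largest listed weight $w$ with $d\phi\in\Omega^w$. It is zero if there is none.

**Lemma 1.** *The weights satisfy $a_1\ge a_2\ge\cdots$, and:*

*(i) for $w>0$, $\ \Omega^w=(\Omega^w\cap\mathcal E_{l-1})\oplus\operatorname{span}\{D^{b-l_i}\theta_i:\ b\ge l,\ a_i\ge w\}$;*

*(ii) $d\beta_{ijr}\in\Omega^{a_i\nu}$;*

*(iii) for $e\ge0$, the contraction of $d\theta_i$ with $\partial_{l_i+e}$ lies in $\Omega^{(2e+1)a_i\nu}$.*

*Proof.* Old forms remain old, and the forms listed at step $i$ are lighter than $a_i$. Hence the $a_i$ do not increase, and $\theta_i=(\Xi\alpha)_i\in\Omega^{a_i}$. Once the steps with $a_i\ge w$ are completed, all forms of weight at least $w$ have been listed and are old. This gives the sum in (i). It is direct because the $\sigma_i$ are independent.

For (ii), use $d\Lambda=\Pi-\Lambda\Pi$ and induction. Row $i$ of $\Lambda\Pi$ is built from derivatives of the forms $d\beta$ of earlier steps. Row $i$ of $d\Lambda$ has only coefficients of nonnegative excess, and the corresponding coefficients of $\Pi$ are listed.

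For (iii), differentiate $\theta=\Xi\alpha$:
$$d\theta_i=\sum_{j,r}\pi_{ijr}\wedge D^r\theta_j+(\Xi\,d\alpha)_i .$$
Contracting the sum gives multiples of $D^r\theta_j\in\Omega^{a_i}$ and of those $\pi_{ijr}$ with $r+l_j\ge l_i+e$. These have the required weight.

A form $\alpha_j$ with $j\le i$ is either closed or a derivative of a coefficient of $\Pi$ listed at some step $p<j$. In the second case it is a sum of terms $A\,dB$, where $A,B$ are polynomials in the coefficients $\beta$ of steps $1,\dots,p$ and their derivatives. By (ii), $d\alpha_j$ and its derivatives lie in $\Omega^{a_p\nu}\wedge\Omega^{a_p\nu}$. The monomial $a_p\nu$ has the same degree as $a_j$, so it is heavier than $(2e+1)a_i\nu$. ∎

### C. Accuracy under high-order models

**Theorem 1.** *Let $w(\phi)=\kappa\nu^k\neq0$, so that $\kappa$ is odd and $k\le m$. There are a thin set $\Sigma$ and constants $c,N_0$, depending only on $(f,h,Q,\phi)$, with the following property. For every model (2) of intensity $Q$ and order $N\ge N_0$,*
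$$\epsilon^{\kappa(2N)^{-k}(1-c/N)}\ \text{is attained off }\Sigma,\qquad \epsilon^{\kappa(2N)^{-k}(1+c/N)}\ \text{is excluded off }\Sigma .$$

The theorem follows from two propositions. Apart from smooth forms whose only role is to be bounded, their proofs use finitely many functions, forms and operators that do not depend on $N$. Choose $L$ so that these are all defined on $\mathcal J_L$ and the operators have degree at most $L$. Let $\Sigma$ contain the zeros of all denominators, of the $G_i$, and of the minors certifying the chosen bases.

**Proposition 1.** *For large $N$ and $w(\phi)\neq0$, the accuracy $\epsilon^{w(\phi)(1-c/N)}$, with $\nu=1/(2N)$, is attained off $\Sigma$.*

The proof is in Appendix A.

**Proposition 2.** *For large $N$, put $N'=N-2L-1$ and $\nu=1/(2N')$. Every accuracy $r_\epsilon=o(\epsilon^{w(\phi)})$ is excluded off $\Sigma$. This includes the case $w(\phi)=0$.*

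The proof is in Appendix B. Together, the propositions also show that $w(\phi)$ does not depend on the choices made in the algorithm.

### D. Observability under models of any order

Whether a weight vanishes can be decided on $\mathcal J_0$. Let $\mathcal K\subset K$ be the smallest field that contains $\mathbb R$ and the components of $h$ and obeys two rules:

- **(R1)** If $g_1,g_2\in\mathcal K$, then $(\partial_0g_1)Q(\partial_0g_2)^T\in\mathcal K$.
- **(R2)** If $b_j,g_j\in\mathcal K$ and $\sum_j b_j\partial_0g_j=0$, then $\sum_j b_j(\partial_xg_j)f\in\mathcal K$.

Let $\Omega_{\mathcal K}=\operatorname{span}\{dD^rg:\ g\in\mathcal K,\ r\ge0\}$.

**Theorem 2.** *We have $w(\phi)\ne0$ if and only if $d\phi\in\Omega_{\mathcal K}$. For every model of intensity $Q$ and any order $N\ge1$, and every nonconstant analytic $\phi$ on $\mathcal J_{N-1}$, there is a thin set $\Sigma$ such that:*

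*(a) if $w(\phi)\ne0$, every constant accuracy $r>0$ is attained off $\Sigma$;*

*(b) if $w(\phi)=0$, every accuracy $r_\epsilon\to0$ is excluded off $\Sigma$.*

*Case (a) holds for all $\phi$ if and only if $\dim\operatorname{span}\,d\mathcal K=n+m$.*

The proof is in Appendix C. Thus the model independence asserted in [1] holds for all analytic systems, in the sense of Definition 1, with one qualification. The order, the poles and the lower-frequency noise terms are irrelevant, but $Q$ can matter.

## V. Case Studies

### A. Inertial navigation

Suppose the output contains $u_m=u+b(x)$, as for an IMU with constant biases. Select the components of $du_m$ in the first $m$ steps. All $\beta_{ijr}$ and $G_i$ are then constant, so every weight is 1 or 0.

Rule (R1), applied to $g$ and $u_m$, shows that $\mathcal K$ is closed under $\partial_0$. Rule (R2), applied to $dg-(\partial_0g)\,du_m$, shows that it is closed under differentiation along $f$ at fixed $u_m$. For the position/IMU system of [1], $\mathcal K$ therefore contains all Lie derivatives of the input formulation. These have full rank [1, Sec. V-B]. Hence pose, biases, lever arm, acceleration and jerk all have weight 1.

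### B. Monocular scale

Let $\dot x=0$ and $y=xu$, with $m=1$. Then $\theta_1=dy$ and $G_1=Qx^2$, so $w(x)=\nu$. The scale is locally recoverable under every model, with exponent asymptotic to $1/(2N)$. Yet the noise-free rank condition fails for every model, because $(x,\gamma)\mapsto(x/s,s\gamma)$ preserves the output. It is therefore not necessary.

### C. Range-only tracking

Let $u\in\mathbb R^3$ be a target position and $y=|u|^2$. Let $Q$ be diagonal with distinct entries, and put $q_j=u^TQ^ju$. Step 1 gives $G_1=4q_1$. Step 2 gives a coefficient $\beta$ proportional to $q_2/q_1$. The forms $dq_0,dq_1,dq_2$ are independent, and no coordinate differential lies in the span of the first two. Each coordinate therefore has weight $\nu^2$.

Now take $Q=I$ and let the sensor move along $s(t)=(\sin t,\sin2t,\sin3t)$. With a clock as the state, $y=(t,|u-s(t)|^2)$. Here $G_1=4y_2$, the algorithm stops after one step, and each coordinate of $u$ has weight zero.

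The noise-free rank condition nevertheless holds for every integrator model. An unobservable variation would be a polynomial $p$ with $(u-s)\cdot p\equiv0$. Since $1,s_1,s_2,s_3$ are independent over the polynomials, $p=0$. The rank condition is therefore not sufficient.

### D. Sensor crosstalk and the possible weights

Let $Q=I$ and $r\ge1$, with a constant crosstalk coefficient $x_0$:
$$s^{(r)}=u^2,\qquad y_1=u^1,\qquad y_2=s+x_0u^1 ,$$
where $u^1,u^2$ are the two inputs. Then $\theta_1=du^1$ and $\theta_2=D^rdy_2-x_0D^r\theta_1$, both of order zero. Thus $\pi_{21r}=-dx_0$ has excess $r$. A change of $x_0$ can be offset by changes of $s$ and $u^2$, so $dx_0\notin\Omega^1$. Hence $w(x_0)=(2r+1)\nu$.

Any weight can be multiplied by $\nu$. First make $h$ independent of $u$ by moving one integrator of the model into $x$. This shifts $N$ by one, so by Theorem 1 it preserves nonzero weights. Then replace $h$ by $(v_0,\ v+hv_0)$, where $v_0,v$ are new independent inputs of unit intensity. The first steps of the algorithm list $-dh$ with weight $\nu$, and the remaining steps repeat the original run. Every $\kappa\nu^k$ with $\kappa$ odd and $k\ge1$ therefore occurs.

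### E. The role of the thin set

Let $\dot x_1=1$, $\dot x_2=0$ and $y=(x_1,\ x_1u+x_2)$. Then $w(x_2)=0$, but $y_2=x_2$ at the instant when $x_1=0$. Crossing a thin set can thus add information, which is why Definition 1 leaves such motions out of the lower bound.

## VI. Conclusion

This paper gave a finite algorithm that decides local observability of an analytic system under a statistical motion model and computes the optimal error exponent to leading order in $1/N$. A smoother motion makes quantities of weight 1 almost as accurate as the sensor, while the exponent of every other quantity tends to zero.

The results concern the exact posterior and motions drawn from the model. They do not give exact exponents at a fixed small order, and they make no claim about the extended Kalman filter.

## Appendix

### A. Proof of Proposition 1

The pairs $(z,Y)$ and $(z',Y)$ have the same law. So $z'$ is a sample of the model, and $V'=(Y-\int y')/\epsilon$ is a Brownian motion. Primes denote evaluation on $z'$. We compare the two paths deterministically, outside events of small probability.

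Constants $c$ do not depend on $N$ and may change between lines. Constants in $O(\cdot)$ may depend on $N$, but not on $\epsilon$.

*1) Companions.* Put
$$\Delta=\Xi'(\Lambda'-\Lambda)=\Xi'\Xi^{-1}-I,\qquad \Delta_{ij}=\sum_r\Delta_{ijr}D^r .$$
The *companions* of $dh$, $dG_i$ and $\pi_{ijr}$ are $h'-h$, $G_i'-G_i$ and $\Delta_{ijr}$. The companion of $D^q\alpha$ is the $q$-th time derivative of the companion of $\alpha$. A listed form and its companion can be written
$$\alpha=\sum_kA_k(g,g)\,dg_k,\qquad \Phi=\sum_kA_k(g,g')(g_k'-g_k),\tag{6}$$
with polynomials $A_k$. The $g_k$ are derivatives of $h$ for the initial forms. Otherwise they are derivatives of the functions $G,\beta$ from the steps up to the one that listed $\alpha$.

Fix an interval $J\subset[0,T]$ containing $t$, a compact subset of $\mathcal J_{N-1}\setminus\Sigma$, and a bound for $V,V'$. We work on the event that both paths stay in the compact set during $J$ and the bound holds. Its probability can be made arbitrarily close to 1, uniformly in $\epsilon$.

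Let $\|\cdot\|$ be the supremum norm on $J$. A smooth function $\Phi$ of the two points of $\mathcal J_L$ has $N-1-L$ bounded time derivatives. The Landau–Kolmogorov inequality gives
$$\|\Phi\|=O\big(\|\textstyle\int \Phi\|^{1-c/N}\big),\qquad \|\dot \Phi\|=O\big(\|\Phi\|^{1-c/N}\big),\tag{7}$$
where $\int\Phi$ is the primitive that vanishes at the left end of $J$. Write $\Phi\prec w$ if $\|\Phi\|=O(\epsilon^{w(1-c/N)})$.

We claim that, outside an event of vanishing probability, *each of the finitely many companions used satisfies $\Phi\prec w$, where $w$ is the weight of its form.*

For the initial forms this follows from $\int(y'-y)=\epsilon(V-V')+\text{const}$ and (7). Assume the claim for the forms listed before step $i$. From $\Lambda'-\Lambda=\Delta-\Lambda'\Delta$, the induction used for Lemma 1(ii) gives $\beta'-\beta\prec a_j\nu$ for the coefficients of each step $j<i$. Put
$$\delta=\epsilon^{a_i(1-c_i/N)/N}.$$
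Take $c_i$ large and then $N$ large. For each $\alpha_j$ with $j\le i$, the representation (6) then satisfies
$$\Phi=O(\delta^{N+L}),\qquad g'-g=O(\delta^{2L+1}).\tag{8}$$
The first bound uses $a_j\ge a_i$. The second holds because $g'-g\prec a_j/(2e+1)$ for an integer $e$ independent of $N$.

*2) Linearization on blocks.* Cut $J$ into blocks $[s_0,s_0+\delta]$, ignoring a shorter remainder. On a block, let $\tilde u$ be $u$ minus its Taylor polynomial of degree $N-1$ at $s_0$. Let $\bar z$ be the path from $z_{s_0}$ driven by this polynomial. Let $\tilde z$ solve the linearization of (1) along $z$, with input $\tilde u$ and zero initial value. Then
$$\tilde u^{(b)}=O(\delta^{N-1-b}),\qquad \tilde x=O(\delta^N),\qquad z-\bar z-\tilde z=O(\delta^{2N-1}).$$
For a form $\alpha$, put $\tilde\alpha=\alpha(\tilde z)$. Its time derivative is $\widetilde{D\alpha}$.

Fix a nonzero smooth $\psi$ with compact support in $(0,1)$, and set
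$$[p]=\int_0^1\psi^{(4N)}(s)\,p(s_0+\delta s)\,\mathrm ds .$$
This functional annihilates polynomials of degree less than $4N$.

Expand $\Phi(\bar z,\bar z')$ to first order about $(z,z')$. By (6) and (8), for $j\le i$,
$$\tilde\alpha_j'-\tilde\alpha_j=-\Phi(\bar z,\bar z')+O(\delta^{N+L})=p+O(\delta^{N+L}).$$
Here $p$ is a Taylor polynomial of degree less than $2N$, since $\bar z,\bar z'$ have bounded derivatives of every order. The left side is $O(\delta^{N-1-L})$. Markov's inequality for polynomials then gives $p^{(r)}=O(\delta^{N-1-2L})$ for $r\le L$.

Let $R$ be a differential operator of degree at most $L$ whose coefficients have $2L+1$ bounded derivatives. Then
$$[R(\tilde\alpha_j'-\tilde\alpha_j)]=O(\delta^N).\tag{9}$$
For the remainder term, this follows by integration by parts. For $p$, replace the coefficients of $R$ by their Taylor polynomials of degree $2L$. The error is $O(\delta^N)$, and the resulting polynomial is annihilated.

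We have $\Xi'\tilde\alpha'=\tilde\theta'$ and $\Xi'\tilde\alpha=(I+\Delta)\tilde\theta$. So (9) gives, for $j\le i$ and the boundedly many $b\ge l_j$ needed below,
$$[D^{b-l_j}\tilde\theta_j']=[D^{b-l_j}(\tilde\theta+\Delta\tilde\theta)_j]+O(\delta^N).\tag{10}$$

*3) Comparison of covariances.* For $b\le L$ define
$$\zeta_b=\delta^{b+1/2-N}[\tilde u^{(b)}]=\pm\delta^{-1/2}\int\psi^{(3N+b)}\Big(\frac{s-s_0}{\delta}\Big)\mathrm dW_s .$$
Under the reference law these vectors are Gaussian and independent across blocks, with $\mathbb E\zeta_b\zeta_{b_1}^T=H_{bb_1}I$. The matrix $H$ is positive definite, because the derivatives of $\psi$ are linearly independent. By Gaussian tails and Doob's inequality, with probability tending to 1,
$$|\zeta_b|\le\delta^{-1/N},\qquad \Big|\delta\sum\big(\zeta_b\zeta_{b_1}^T-H_{bb_1}I\big)\Big|\le\delta^{1/2-1/N},\tag{11}$$
for all blocks and all sums over initial segments of blocks. The same holds for $\zeta'$.

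For a $C^1$ function $A$, freezing coefficients at $s_0$ gives
$$[A\,D^{b-l_j}\tilde\theta_j]=\delta^{N-b-1/2}\Big(A\,\sigma_j\zeta_b+O\big(\delta^{1/2}(\|A\|+\|\dot A\|)\big)\Big).\tag{12}$$
In a row $j<i$, the coefficients of $\Delta$ of excess $e\ge0$, and their derivatives, are $O(\delta^{e+1/2-c/N})$ by induction. Those of negative excess are bounded. Hence (10)–(12) give
$$\sigma_j'\zeta_b'=\sigma_j\zeta_b+O(\delta^{1/2-c/N}),\qquad j<i,\ b\ge l_j .\tag{13}$$

For row $i$, put $X_{jb}=\delta^{l_i-b}\Delta_{i,j,b-l_j}$ for $b\ge l_i$, and $S=\max\|X_{jb}\|$. By (7), $\|\dot X_{jb}\|=O((1+S)\delta^{-c/N})$. Therefore
$$\sigma_i'\zeta_{l_i}'=\sigma_i\zeta_{l_i}+\sum_{j<i}\sum_{b\ge l_i}X_{jb}\,\sigma_j\zeta_b+O\big((1+S)\delta^{1/2-c/N}\big).\tag{14}$$

Multiply (14) by (13), taken with indices $j$ and $b_1\ge l_i$, and by $\delta$. Sum over an initial segment of blocks. Summation by parts and (11) replace each product $\zeta_b\zeta_{b_1}^T$ by $H_{bb_1}I$, and likewise for $\zeta'$. The symbols are orthogonal along each path, so what remains is
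$$\sum_bH_{bb_1}\int G_jX_{jb}=O\big((1+S)\delta^{1/2-c/N}\big).$$
Invert this principal submatrix of $H$, and apply (7) to $G_j\Delta_{ijr}$. As $G_j$ is bounded below, we obtain $S=O((1+S)\delta^{1/2-c/N})$, and hence $S=O(\delta^{1/2-c/N})$. This says that $\Delta_{ijr}\prec(2e+1)a_i\nu$ for excess $e\ge0$.

Now square (14) and sum in the same way. This gives $\int(G_i'-G_i)=O(\delta^{1/2-c/N})$, so $G_i'-G_i\prec a_i\nu$. Derivatives are covered by (7). The claim is proved.

*4) From companions to $\phi$.* Listed forms need not be closed, so one more argument is required. Let $d'$ be the differential in the second point. We have $d'\Delta=\Pi'+\Pi'\Delta$.

A coefficient of excess $e\ge0$ in row $i$ of $\Pi'\Delta$ is a sum of products of two factors. One is a form $\pi'$ of row $i$ and excess $e_1$. The other is a derivative of a coefficient of an earlier row of $\Delta$, of excess $e_2$, where $e_1+e_2\ge e$. Give factors of negative excess weight zero. The two weights then add up to at least $(2e+2)a_i\nu$. After differentiation in time, every companion therefore satisfies
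$$d'\Phi=\alpha'+\sum\text{const}\cdot\Phi_1\,\alpha_2',\tag{15}$$
where each product has total weight strictly greater than that of $\alpha$. For derivatives of $dh$ and $dG_i$ the sum is empty.

Choose a finite set $\mathcal B$ of listed forms with two properties. Its members of weight at least $w(\phi)$ span a space containing $d\phi$. It also supplies every factor of positive weight in the formulas (15) of its members. This is possible because the formula for $D^q\pi_{ijr}$ involves at most $q$ derivatives from step $i$, and otherwise only earlier steps.

Select a basis of $\operatorname{span}\mathcal B$ from $\mathcal B$, taking heavier forms first. Near a point outside $\Sigma$, complete it to a coframe of $\mathcal J_L$ by coordinate differentials. Give these weight zero, with coordinate differences as companions. The companions of the coframe form a chart in the second point, uniformly when both points lie in a small neighborhood $U$. Join $z_t$ to $z_t'$ by the curve $p(s)$, $0\le s\le1$, that is linear in this chart.

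Let $\epsilon_1=\epsilon^{1-c/N}$, with $c$ so large that $|\Phi(z_t,z_t')|\le\epsilon_1^{w}$ for each companion of weight $w$ from $\mathcal B$. Let $M(s)$ be the maximum of $|\alpha(\dot p)|\,\epsilon_1^{-w}$ over the coframe. Suppose that, up to parameter $s$, all companions from $\mathcal B$ satisfy
$$|\Phi(z_t,p)|\le\epsilon_1^w\log(1/\epsilon).\tag{16}$$
Then (15) gives
$$\frac{\mathrm d}{\mathrm ds}\Phi(z_t,p)=\alpha(\dot p)+o(1)\,M\epsilon_1^w .$$
For the coframe the left side is constant and $O(\epsilon_1^w)$, so $M=O(1)$. Each member of $\mathcal B$ is a combination of coframe members at least as heavy. Integration then gives $\Phi(z_t,p)=O(\epsilon_1^w)$ for all of $\mathcal B$, which improves (16). By continuity, (16) holds on all of $[0,1]$.

Thus $d\phi(\dot p)=O(\epsilon_1^{w(\phi)})$. Integrating in $s$ and enlarging $c$ proves the proposition. ∎

### B. Proof of Proposition 2

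We use the reference law and first take $t=0$. Let $F$ be the vector field on $\mathcal J_{N-1}$ obtained from $D$ by dropping the terms with $r\ge N-1$. Then $\mathrm dz=F\,\mathrm dt+\partial_{N-1}\,\mathrm dW$.

A *variation* $\xi$ is a solution of the linearization of this equation along $z$, forced by $\partial_{N-1}(R\,\mathrm dW+v\,\mathrm dt)$. Here $R,v$ are adapted and $R$ is skew-symmetric. Fix a compact set $\mathcal C$ and a compact neighborhood $\mathcal C^+$ of it, both disjoint from $\Sigma$. Let $\tau$ be the minimum of $T$ and the exit time from $\mathcal C^+$.

**Lemma 2.** *Let $X$ be a smooth compactly supported vector field with $d\phi(X)=1$ on $\mathcal C^+$. Suppose that for each $\epsilon$ there is a variation with $\xi_0=\rho X(z_0)$, $0<\rho\le1$, and*
$$\mathbb E\int_0^\tau\big(|R|^2+|v|^2+\epsilon^{-2}|dh(\xi)|^2\big)\mathrm dt=O(1).$$
*Then, uniformly over estimators,*
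$$\mathbb P\big(z\text{ stays in }\mathcal C,\ |\hat\phi-\phi(z_0)|\le r\big)=O(r/\rho).$$

*Proof.* Set $R=0$ and $v=0$ after $\tau$. Choose a Lipschitz function $\chi$ on path space, with values in $[0,1]$, equal to 1 on paths in $\mathcal C$ and supported on paths in the interior of $\mathcal C^+$. Only such paths matter. We may therefore cut off $f,h,\phi$ outside $\mathcal C^+$, so that the solution is a Lipschitz $C^1$ function of $(z_0,W)$.

Define
$$\Psi(a,y)=\mathbb E\big[\tanh((a-\hat\phi)/r)\mid y\big].$$
By the Cameron–Martin formula and Pinsker's inequality, $\Psi$ is $\epsilon^{-1}$-Lipschitz in $y\in L^2$.

Assume first that $R,v$ are bounded. Let $z^s$ start at $e^{s\rho X}z_0$ and be driven by
$$W^s=\int e^{sR}(\mathrm dW+sv\,\mathrm dt).$$
By the theorems of Girsanov and Lévy, $z^s$ has the reference law under a density $Z_s$. Its $L^1$ derivative at $s=0$ is $\rho\operatorname{div}X-\int v\cdot\mathrm dW$, with the divergence taken relative to the initial density. Thus
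$$\mathbb E\big[Z_s\,\chi(z^s)\,\Psi(\phi(z_0^s),y^s)\big]$$
does not depend on $s$. Also $(z^s-z)/s\to\xi$ in mean square for the supremum norm. Taking difference quotients gives
$$\rho\,\mathbb E[\chi\,\partial_a\Psi]\le\mathbb E\Big|\rho\operatorname{div}X-\int v\cdot\mathrm dW\Big|+\operatorname{Lip}(\chi)\,\mathbb E\sup|\xi|+\epsilon^{-1}\mathbb E\big[\chi\|dh(\xi)\|_{L^2}\big].$$
Truncation extends this inequality to square-integrable $R,v$. Its right side is $O(1)$, by the hypothesis and the inequalities of Doob and Gronwall. Its left side is at least $\rho\tanh'(1)/r$ times the stated probability. ∎

*1) A coframe.* Complete the symbols to an orthogonal basis $\sigma_1,\dots,\sigma_m$. For $i>m'$ put $\theta_i=\sigma_i\,du_l$, $l_i=l$, $G_i=|\sigma_i|^2$ and $a_i=0$. Choose a basis $\eta$ of $\mathcal E_{l-1}$ that contains a basis of each $\Omega^w\cap\mathcal E_{l-1}$.

Put $\theta_{ib}=F^{b-l_i}\theta_i$. For $b\le N-1$ this form has order $b$ and symbol $\sigma_i$. So $\eta$ and the $\theta_{ib}$ with $l\le b\le N-1$ form a coframe off $\Sigma$. For bounded $b$ and large $N$, $\theta_{ib}=D^{b-l_i}\theta_i$. Write $e_{ib}=\theta_{ib}(\xi)$.

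With the forcing in Stratonovich form, any form $\alpha$ satisfies
$$\mathrm d[\alpha(\xi)]=(F\alpha)(\xi)\,\mathrm dt+(\partial_{N-1}\alpha)(\xi)\circ\mathrm dW+\alpha(\partial_{N-1})R\circ\mathrm dW+\alpha(\partial_{N-1})v\,\mathrm dt .\tag{17}$$
Since $[\partial_s,F]=\partial_{s-1}$ for $s\ge1$, we have, with $r=N-1-b$,
$$\partial_{N-1}\theta_{ib}=\sum_{q\ge0}\binom{b-l_i}{q}F^q\,\partial_{l_i+r+q}\theta_i .$$
Only boundedly many terms are nonzero, and all vanish if $r>L$. By Cartan's formula and Lemma 1(iii), the sum lies in $\Omega^{(2r+1)a_i\nu}$, apart from a term $d\sigma_i$ when $r=0$.

*2) Rotation and feedback.* Let $O$ be the orthogonal matrix with rows $\sigma_i/\sqrt{G_i}$, and choose $R=-O^T\,dO(\xi)$. This matrix is skew-symmetric, and
$$d\sigma_i(\xi)+\sigma_iR=\sigma_i\,dG_i(\xi)/(2G_i),\qquad dG_i\in\Omega^{a_i\nu}.$$
Choose $v$ by
$$\sigma_iv=-e_{iN}-\sum_{b=l}^{N-1}\binom{N-l}{b-l}\lambda_i^{N-b}e_{ib}.\tag{18}$$
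Both $R$ and $v$ are linear in $\xi$, so the variation exists up to $\tau$ and has finite moments. By (17), there are forms $\mu_{ir}\in\Omega^{(2r+1)a_i\nu}$ on $\mathcal J_L$, zero for $r>L$, such that
$$\begin{aligned}\mathrm de_{ib}&=e_{i,b+1}\,\mathrm dt+\mu_{i,N-1-b}(\xi)\circ\mathrm dW,\qquad l\le b<N-1,\\ \mathrm de_{i,N-1}&=-\sum_b\binom{N-l}{b-l}\lambda_i^{N-b}e_{ib}\,\mathrm dt+\mu_{i0}(\xi)\circ\mathrm dW .\end{aligned}\tag{19}$$
For $N>L+1$, the processes $R$ and $\mu_{ir}(\xi)$ are $C^1$ in time, so these integrals are also Itô integrals.

*3) Estimates.* Let $w=w(\phi)$ and $\rho=\epsilon^w$. Call $i$ *fast* if $a_i>w$. Put $\lambda_i=\epsilon^{-a_i/N'}$ for fast $i$, and $\lambda_i=1$ otherwise. For fast $i$,
$$\lambda_i^{-N'}=\epsilon^{a_i},\qquad \lambda_i^{-(r+1/2)}=\epsilon^{(2r+1)a_i\nu}.\tag{20}$$
The expansion of $d\phi$ contains a coframe member that lies in no $\Omega^{w_1}$ with $w_1>w$. Add the zeros of its coefficient to $\Sigma$. On $\mathcal C^+$, let $X$ be the dual vector field divided by that coefficient. Then the fast chains start at zero, as do the members of $\eta$ in any such $\Omega^{w_1}$.

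Write $|A|_t=\sup_{s\le t}(\mathbb E|A_s|^2\mathbf 1_{s<\tau})^{1/2}$. Chain $i$ of (19) has all its poles at $-\lambda_i$. The response of $e_{ib}$ to an impulse in $e_{ib_1}$ is $\lambda_i^{b-b_1}$ times a fixed square-integrable function of $\lambda_it$. For fast $i$, Itô's isometry therefore gives
$$|e_{ib}|_t=O\Big(\sum_{r\le L}\lambda_i^{\,b-N+r+1/2}\,|\mu_{ir}(\xi)|_t\Big).\tag{21}$$

Let $S(t)$ be the sum of these norms over $\eta(\xi)$, the chains that are not fast, and the fast $e_{ib}$ with $b\le L$. Each $\mu_{ir}(\xi)$ has norm $O(S(t))$. By (20) and (21), the fast terms of $S(t)$ are $O(\epsilon^{a_i}S(t))$. The other terms obey equations whose coefficients are bounded uniformly in $\epsilon$. Gronwall's inequality gives $S(T)=O(\rho)$.

For $w_1>w$, Lemma 1(i) shows that the members of $\eta$ in $\Omega^{w_1}$, evaluated on $\xi$, obey a linear differential equation forced only by the $e_{il}$ with $a_i\ge w_1$. They start at zero, so their norms are $O(\epsilon^{w_1})$. Consequently each form $\alpha\in\Omega^{w_1}$ in use satisfies
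$$|\alpha(\xi)|_T=O(\epsilon^{w_1}).$$
For $w_1\le w$ the same bound follows from $S(T)=O(\rho)$.

In particular, $|dh(\xi)|_T=O(\epsilon)$, and $|\mu_{ir}(\xi)|_T=O(\lambda_i^{-r-1/2})$ for fast $i$. Then (21) gives $|e_{ib}|_T=O(\lambda_i^{b-N})$ for all $b\le N-1$. Hence $\xi$, $R$ and $e_{iN}$ have norms $O(1)$, and by (18) so does $v$.

Lemma 2 now applies. Exhausting the complement of $\Sigma$ by compact sets proves the proposition for $t=0$.

*4) Other times.* Use the reference law for $(z_t,W)$. Given $z_t$, the future and the reversed past are driven by independent Brownian motions. The reversed past has drift $-F$, which changes the forms $\theta_{ib}$ only by signs. Run the construction in both directions from $\xi_t=\rho X(z_t)$, and use the product of the two Girsanov factors in Lemma 2. All estimates are unchanged. ∎

### C. Proof of Theorem 2

We first prove (a) for $d\phi\in\Omega_{\mathcal K}$ and (b) for $d\phi\notin\Omega_{\mathcal K}$.

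*1) Structure of $\Omega_{\mathcal K}$.* Choose $g_1,\dots,g_p\in\mathcal K$ whose gradients $\partial_0g_i$ form a basis of $\operatorname{span}\partial_0\mathcal K$. By (R1), Gram–Schmidt orthogonalization has coefficients in $\mathcal K$. It gives forms $\theta_i$ of order zero, with orthogonal symbols and $G_i\in\mathcal K$.

Subtracting multiples of the $\theta_i$ from the forms $dg$, $g\in\mathcal K$, gives forms $\eta\in\mathcal E_{-1}$. Each $\theta_i$ and $\eta$ is a sum of terms $b\,dg$ with $b,g\in\mathcal K$. So all contractions of $d\theta_i$ and $d\eta$ lie in $\operatorname{span}d\mathcal K$.

By (R2), $\eta(D)=\eta(F)\in\mathcal K$. Cartan's formula now places $D\eta$, $F\eta$ and $\partial_0\eta$ in $\operatorname{span}d\mathcal K$. It follows that
$$\Omega_{\mathcal K}\cap\mathcal E_b=\operatorname{span}\{\eta,\ D^r\theta_i:\ r\le b\}=\operatorname{span}\{dD^rg:\ g\in\mathcal K,\ r\le b\}.\tag{22}$$

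*2) Exclusion.* Let $d\phi\notin\Omega_{\mathcal K}$. Complete a basis of (22), for $b=N-1$, to a coframe. Use the construction of Appendix B with $l=0$, $\rho=1$ and all $\lambda_i=1$, choosing $X$ so that it is annihilated by (22).

For $i\le p$ we have $\mu_{ir}=0$ for $r>0$ and $\mu_{i0}\in\operatorname{span}d\mathcal K$. By (17) and (19), the values of the forms (22) on $\xi$ obey a closed homogeneous linear system with zero initial data. Hence $dh(\xi)=0$.

The coefficients do not depend on $\epsilon$. When $N=1$, converting $R\circ\mathrm dW$ to Itô form only adds to $v$ a term linear in $\xi$ with bounded coefficients. Lemma 2, extended to other times as in Appendix B, gives (b).

*3) Recovery.* Consider the functions $g\in K$ on $\mathcal J_0$ such that, for every $s$, $g(z_s)$ is almost surely a measurable function of the noise-free record $y$. They form a field that contains $h$. Near any fixed time, the path almost surely avoids the poles of finitely many given functions.

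The $(N-1)$-th derivatives of $g_1(z)$ and $g_2(z)$ have quadratic covariation $\int(\partial_0g_1)Q(\partial_0g_2)^T\mathrm dt$. Under the hypothesis of (R2),
$$\sum_j\int b_j\circ\mathrm dg_j=\int\sum_jb_j(\partial_xg_j)f\,\mathrm dt .$$
Covariations and Stratonovich integrals are limits in probability of Riemann sums. The field therefore obeys (R1) and (R2), and so contains $\mathcal K$.

If $d\phi\in\Omega_{\mathcal K}$, then (22) and the constant rank theorem show that, locally off a thin set, $\phi$ is an analytic function of finitely many $D^rg$ with $g\in\mathcal K$ and $r\le N-1$. Their values at $z_t$ are measurable functions of $\int y$. The paths $\int y$ and $\int y'$ have the same law, which does not depend on $\epsilon$, and their uniform distance tends to zero in probability. By Lusin's theorem, $D^rg(z_t')-D^rg(z_t)\to0$ in probability. This gives (a).

*4) Identification with the weight.* Take $N$ large and $T$ small. If $w(\phi)\ne0$ and $d\phi\notin\Omega_{\mathcal K}$, Proposition 1 contradicts part 2. If $w(\phi)=0$ and $d\phi\in\Omega_{\mathcal K}$, Proposition 2 contradicts part 3. So $w(\phi)\ne0$ if and only if $d\phi\in\Omega_{\mathcal K}$. The rank condition follows from (22) with $b=0$. ∎
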